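# Memory, Clocks, and the Network Error in Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social learning, $K$ agents solve a decision problem by repeatedly pooling their beliefs over a graph. For the binary Gaussian problem, the resulting loss in error probability is known exactly. On a sparse network it amounts to a delay of at least order $K$ rounds behind the centralized system, even when the graph distances would allow a delay of order $\log K$. We ask how much of this loss is due to pooling, and how much to the fact that an agent remembers only its current belief. We keep the combination matrix and allow the agents any common linear processing, with $m$ pooled numbers per round. For networks whose nontrivial eigenvalues fill an interval, we obtain three laws with matching upper and lower bounds. With $q$ memory registers and constant coefficients, the best delay has order $K^{1/(2q-1)}$. With unlimited memory it is asymptotic to $\log^2K/(2\pi^2mg)$, where $g$ is an explicit spectral constant. Periodic coefficients improve this constant according to a cotangent law, up to a critical period. Beyond that period a delay of $(1+1/m)\log K/(2g)$ becomes attainable, and no time-varying strategy does better. On random regular graphs, this last value is $1+1/m$ times the fundamental limit for unrestricted decentralized systems.

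## I. Introduction and Related Work

Social learning strategies alternate a local update, based on a fresh observation, with a geometric average of the neighbors' beliefs [1], [2]. When the likelihoods are suitably weighted, as in the NB$^2$ strategy, every agent attains the centralized error exponent [3], [4]. The error probability still exceeds the centralized one by a constant factor. Huang and Wang [4] bounded this factor and interpreted it as a delay. Scala, Carpentiero, Matta, and Sayed [5] computed it for the binary Gaussian problem. Once the initialization is corrected, it equals $\exp(\varepsilon_k)$, where $\varepsilon_k$ is the *network error* of agent $k$.

The same authors later found the loss of an ideal decentralized system, in which each agent uses all the data that have had time to reach it [6]. For equally informative agents, the corresponding delay is an average graph distance. On a bounded-degree expander the two results are far apart: the delay has order $K$ in [5] and order $\log K$ in [6].

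The strategy in [5] is restricted in two ways. Its agents communicate only through weighted averages, and they retain only one number between rounds. In this work we keep the first restriction and remove the second. The question is: *what is the smallest network error attainable with a given combination matrix, and how does it depend on the memory of the agents?*

Local memory has been used in related problems. For decentralized bandits, Martínez-Rubio, Kanade, and Rebeschini [7] observed that insufficiently mixed data are harmful. They obtained a delay of order $\log K$ by processing the data in batches with Chebyshev acceleration; see also [8]. Filtering is common in dynamic average consensus [9]. For the averaging of fixed numbers, one additional register already gives the best worst-case convergence rate [10]. To our knowledge, none of these works determines the best delay within a class of strategies with memory.

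Our contributions are the following.

- Theorem 1 gives the optimal order of the delay for every fixed memory size. In contrast with [10], each additional register changes the exponent. One extra register and no extra communication reduce the delay in [5] from order $K$ to order $K^{1/3}$.
- Theorem 2 shows that unlimited memory does not remove the gap between [5] and [6]. Constant coefficients, and periodic coefficients below a critical period, entail a delay of order $\log^2K$. We find its exact leading term.
- Theorem 3 gives the exact leading term over all time-varying strategies. The upper bound is a staggered version of the batching in [7], [8]. The new part is the converse.

The converses of Theorems 2 and 3 rest on a bound on the degree of certain determinants (Lemma 3). The construction for Theorem 2 uses Butterworth filters and the conformal-mapping approach to gain margins due to Tannenbaum [11]. An advantage of periodic over time-invariant feedback is also known for gain margins [12].

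## II. Background and Notation

Logarithms are natural, and $L\triangleq\log K$. We write $\mathcal G(a,b)$ for the Gaussian law with mean $a$ and variance $b$. For a power series $f$, the symbol $\|f\|^2$ denotes the sum of its squared coefficients.

### A. Decision Problem and Network

We use the Gaussian shift-in-mean problem of [5], with equally informative agents. Let $x_{k,t}$ be the log likelihood ratio of the observation of agent $k$ at time $t$.

**Assumption 1 (Gaussian problem).** The hypotheses $\theta_1,\theta_2$ have positive prior probabilities. Given the hypothesis, the $x_{k,t}$ are independent, with law $\mathcal G(\Delta/K,2\Delta/K)$ under $\theta_1$ and $\mathcal G(-\Delta/K,2\Delta/K)$ under $\theta_2$, where $\Delta>0$. $\square$

The combination matrix $A=[a_{jk}]$ is symmetric and stochastic, with eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_K$. We consider a sequence of such matrices with $K\to\infty$.

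**Assumption 2 (Spectrum).** There exist an interval $E=[\lambda_-,\lambda_+]\subset(-1,1)$ of positive length and a constant $\gamma\in(0,1)$ such that:

*i)* $\max_{i\ge2}\operatorname{dist}(\lambda_i,E)\to0$;

*ii)* for large $K$, every subinterval of $E$ of length $\ell\ge K^{-\gamma}$ contains at least $\gamma\,\ell^{1/\gamma}K$ eigenvalues. $\square$

The upper bounds use only *i)*, and the lower bounds use only *ii)*. Section V shows that random regular graphs satisfy both. Define $g>0$ and $n$ by

$$
\cosh g=\frac{2-\lambda_+-\lambda_-}{\lambda_+-\lambda_-},\qquad n\triangleq\frac{L}{2g}.\tag{1}
$$

Let $f_D$ be the Chebyshev polynomial of degree $D$ for the interval $E$, normalized so that

$$
f_D(1)=1,\qquad \max_E|f_D|=1/\cosh(Dg).\tag{2}
$$

By the three-term recurrence, the network can apply $f_D(A)$ to a vector in $D$ rounds, pooling one number per agent in each round. Thus $n$ is, to leading order, the number of rounds this method needs to shrink the disagreement by the factor $K^{-1/2}$.

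### B. Pooling Strategies

**Definition 1 (Pooling strategy).** In a strategy with $q$ registers and $m$ messages, agent $k$ holds a state $v_{k,t}\in\mathbb R^q$, with $v_{k,0}=0$. At each time $t\ge1$ it computes

$$
\psi_{k,t}=B_t\begin{bmatrix}v_{k,t-1}\\ x_{k,t}\end{bmatrix}\in\mathbb R^m,\qquad
y_{k,t}=\sum_{j=1}^Ka_{jk}\psi_{j,t},\qquad
v_{k,t}=F_t\begin{bmatrix}v_{k,t-1}\\ x_{k,t}\\ y_{k,t}\end{bmatrix}.\tag{3}
$$

It then applies the maximum a posteriori probability (MAP) rule to the scalar $\beta_{k,t}=u_t^{\top}v_{k,t}$. The real coefficients $B_t,F_t,u_t$ are common to all agents and may depend arbitrarily on $A$. The strategy has *period* $P$ if they are $P$-periodic in $t$, and is *time-invariant* if $P=1$. $\square$

If the messages are read as log belief ratios, the middle step of (3) is geometric averaging. The NB$^2$ strategy corresponds to $q=m=1$, with $\psi_{k,t}=v_{k,t-1}+Kx_{k,t}$ and $v_{k,t}=y_{k,t}$. Using the MAP threshold removes the initialization loss found in [5], so that only the network effect remains.

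### C. Learning Delay

For real $t\ge0$, let $p^\star(t)$ be the minimum error probability for testing $\mathcal G(t\Delta,2t\Delta)$ against $\mathcal G(-t\Delta,2t\Delta)$. At integer times this is the centralized error probability. Let $p_{k,t}$ be the error probability of agent $k$. In the spirit of [4], [6], define its *delay* $T_{k,t}$ by

$$
p_{k,t}=p^\star(t-T_{k,t}).
$$

Since $p^\star(t)\sim\text{const}\cdot t^{-1/2}e^{-t\Delta/4}$, a bounded delay gives $p_{k,t}/p^\star(t)\sim\exp(\Delta T_{k,t}/4)$ as $t\to\infty$. Hence $\Delta T_{k,t}/4$ extends the network error to all pooling strategies. For NB$^2$, the formula in [5, Thm. 1] reads

$$
\lim_{t\to\infty}T_{k,t}=\frac{4\varepsilon_k}{\Delta}=\frac1K\sum_{\tau\ge1}\sum_{j=1}^K\big(K[A^\tau]_{jk}-1\big)^2 .
$$

If agent $k$ has $d$ neighbors besides itself, the term $\tau=1$ alone is at least $K/(d+1)-1$.

We put $T_t=\max_kT_{k,t}$ and define the *peak* and *average* delays

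$$
T^{\rm pk}=\limsup_{t\to\infty}T_t,\qquad T^{\rm av}=\limsup_{N\to\infty}\frac1N\sum_{t=1}^NT_t .
$$

Unfolding (3) gives

$$
\beta_{k,t}=\sum_{s=1}^t\sum_{j=1}^K[w_{t,s}(A)]_{jk}\,x_{j,s},
$$

where $w_{t,s}$ is a polynomial of degree at most $t-s+1$. Its value $w_{t,s}(\lambda)$ is the impulse response of a single copy of (3) in which pooling is replaced by $y_t=\lambda\psi_t$. We set $w_{t,s}=0$ for $s>t$.

**Lemma 1 (Spectral form of the delay).** *Under Assumption 1, every pooling strategy satisfies*

$$
T_t\le\sum_{s\le t}\big(w_{t,s}(1)-1\big)^2+K\max_{i\ge2}\sum_{s\le t}w_{t,s}(\lambda_i)^2.\tag{4}
$$

*Moreover, there are real numbers $\alpha_t$ such that the polynomials $\tilde w_{t,s}\triangleq\alpha_tw_{t,s}$ satisfy*

$$
T_t\ge\sum_{s\le t}\big(\tilde w_{t,s}(1)-1\big)^2+\sum_{i\ge2}\sum_{s\le t}\tilde w_{t,s}(\lambda_i)^2.\tag{5}
$$

*Proof:* Let $e_i$ be orthonormal eigenvectors of $A$, with $e_1$ constant. Set

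$$
N_k=K\sum_{i\ge2}e_i(k)^2\sum_sw_{t,s}(\lambda_i)^2,\qquad S_1=\sum_sw_{t,s}(1),\qquad S_2=\sum_sw_{t,s}(1)^2+N_k .
$$

Then $\beta_{k,t}\sim\mathcal G(\pm\Delta S_1/K,\,2\Delta S_2/K^2)$. If $S_1\neq0$, rescaling by $KS_1/S_2$ shows that $T_{k,t}=t-S_1^2/S_2$. If $S_1=0$, then $T_{k,t}=t$. In both cases,

$$
T_{k,t}=\min_{\alpha\in\mathbb R}\Big\{\sum_{s\le t}\big(\alpha w_{t,s}(1)-1\big)^2+\alpha^2N_k\Big\}.
$$

Taking $\alpha=1$ gives (4). To obtain (5), choose an agent whose $N_k$ is at least the average over the agents, and let $\alpha_t$ be its minimizer. $\blacksquare$

From now on, asymptotic notation refers to $K\to\infty$ with $m$, $E$, and $\gamma$ fixed.

## III. Role of the Memory

We begin with a fixed number of registers.

**Theorem 1 (Finite memory).** *Let Assumptions 1 and 2 hold, and fix $q,m\ge1$. Over the time-invariant strategies with $q$ registers and $m$ messages, both $\inf T^{\rm pk}$ and $\inf T^{\rm av}$ are*

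$$
\Theta\big(K^{1/(2q-1)}\big).
$$

*This order is attained with one message per round.*

*Proof:* See Appendix B. $\blacksquare$

The case $q=1$ shows that the order-$K$ delay of NB$^2$ cannot be repaired by changing its coefficients. The exponent for larger $q$ comes from a balance between two losses. An agent can introduce each observation gradually, over about $1/\mu$ rounds, which costs a delay of order $1/\mu$. With $q$ registers, the initial weight of the observation can be made as small as $\mu^{q-1}$. The unmixed data then cost a delay of order $K\mu^{2q-2}$. The two terms agree when $1/\mu=K^{1/(2q-1)}$.

## IV. Role of the Clock

Theorem 1 might suggest that enough memory brings the delay down to order $\log K$. The next result shows that it does not.

**Theorem 2 (Unlimited memory and short periods).** *Let Assumptions 1 and 2 hold. Let $P=P(K)$ satisfy $\limsup mP/n<1$. Over the strategies with period $P$, $m$ messages, and any number of registers, both $\inf T^{\rm pk}$ and $\inf T^{\rm av}$ equal*

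$$
(1+o(1))\,\frac{P\log K}{2\pi}\,\cot\Big(\frac{\pi}{2}\,\frac{mP}{n}\Big).\tag{6}
$$

*In particular, for time-invariant strategies, and whenever $P=o(\log K)$, they equal*

$$
(1+o(1))\,\frac{\log^2K}{2\pi^2mg}.\tag{7}
$$

*These values are attained with $O(\log^2K)$ registers.*

*Proof:* See Appendix C. $\blacksquare$

Formula (7) has the following interpretation. At each temporal frequency, the strategy must favor the network average over the disagreement by an amplitude factor of about $\sqrt K$. As in Bode's sensitivity integral, the mean logarithm of this factor is limited, here by $mg$. Full separation is therefore possible only on a band $|\omega|\le\omega_0$, with $\omega_0\approx2\pi mg/L$. A causal filter that attenuates all other frequencies by $\sqrt K$ has a delay of about $L/(\pi\omega_0)$, which is (7).

The cotangent in (6) vanishes at the critical period $P=n/m$. At that period the order of the delay changes.

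**Theorem 3 (Arbitrary time variation).** *Let Assumptions 1 and 2 hold. Over all pooling strategies with $m$ messages,*

$$
\inf T^{\rm pk}=\Big(1+\frac1m+o(1)\Big)n,\qquad \inf T^{\rm av}=\Big(1+\frac1{2m}+o(1)\Big)n.\tag{8}
$$

*Both values are attained by one strategy with $O(m)$ registers and period $(1+o(1))\,n/m$.*

*Proof:* See Appendix D. $\blacksquare$

The two terms in (8) have different origins. The term $n$ is a latency: an observation cannot receive appreciable weight before it is about $n$ rounds old. The second term is a throughput limit. In the long run, the decision statistic can absorb new data at most once every $n/m$ rounds, however the messages are mixed across time. Between these instants the delay grows linearly, which accounts for the factor $1/2$ in the average.

Some condition such as Assumption 2-*ii)* is necessary. If $A$ has only $D$ distinct eigenvalues other than $1$, a polynomial of degree $D$ averages exactly, and batching gives a delay below $2D$.

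## V. An Example: Random Regular Graphs

Fix $d\ge3$ and draw a uniformly random $d$-regular graph on $K$ vertices, with adjacency matrix $\mathrm{Adj}$. The Metropolis rule used in [5] gives $A=(I+\mathrm{Adj})/(d+1)$.

We use the following consequence of [13, Thm. 1.1]. With probability tending to one, every nontrivial eigenvalue of $\mathrm{Adj}/\sqrt{d-1}$ lies within $K^{-2/3+o(1)}$ of the corresponding quantile of the Kesten–McKay law. This law has density

$$
\Big(1+\frac1{d-1}-\frac{x^2}{d}\Big)^{-1}\frac{\sqrt{4-x^2}}{2\pi},\qquad |x|\le2,
$$

so it gives mass at least $\text{const}\cdot\ell^{3/2}$ to every subinterval of $[-2,2]$ of length $\ell$. Counting the quantiles in the middle half of a subinterval verifies Assumption 2, with a small $\gamma$ depending only on $d$, and with

$$
\lambda_\pm=\frac{1\pm2\sqrt{d-1}}{d+1},\qquad g=\tfrac12\log(d-1),\qquad n=\log_{d-1}K .
$$

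The ideal system of [6] has delay $K^{-1}\sum_jd_{jk}$ at agent $k$, where $d_{jk}$ is the number of intermediate agents on a shortest path from $j$ to $k$. Only $O((d-1)^h)$ agents lie within $h$ hops of $k$, so this delay is at least $n-O(1)$. It is at most $(1+o(1))n$, by Theorem 3 with arbitrarily large $m$. We obtain the following comparison.

**Corollary 1 (Random regular graphs).** *With probability tending to one, the peak delays are as follows. The last three entries hold up to a factor $1+o(1)$.*

| Strategy | Peak delay |
|---|---|
| NB$^2$ [5] | $\Theta(K)$ |
| Best time-invariant, $q$ registers | $\Theta(K^{1/(2q-1)})$ |
| Best time-invariant, unlimited memory | $\dfrac{\log K}{\pi^2m}\,\log_{d-1}K$ |
| Best time-varying | $(1+1/m)\log_{d-1}K$ |
| Ideal decentralized system [6] | $\log_{d-1}K$ |

Thus pooling approaches the ideal delay within any prescribed factor greater than one, using a number of messages and registers independent of $K$. The agents need to know only $K$ and $d$. No fixed number of messages attains the ideal constant. These are leading-order statements, and they do not rank the last three entries for moderate $K$.

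## VI. Conclusion

We determined how far the network error can be reduced without changing the pooling operation. On the networks considered, most of the loss found in [5] is due to the lack of memory. With unlimited memory a delay of order $\log^2K$ remains, and removing it requires coefficients that vary on a time scale of order $\log K$. What is then left is a latency term and a throughput term, both known to leading order.

The converses concern the Gaussian problem and the linear strategies of Definition 1. They do not cover nonlinear encodings, or coefficients tailored to individual agents and links, such as summation along a spanning tree. It would be interesting to know whether tailored linear strategies can reach the ideal constant on random regular graphs with one message per round.

## Appendix A: Auxiliary Results

**Lemma 2 (Polynomial bounds).** *Let $f$ be a real polynomial of degree at most $D$. Then*

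$$
|f(1)|\le e^{gD}\max_E|f|.\tag{9}
$$

*Under Assumption 2 there is a constant $C$ such that, for large $K$ and $1\le D\le L^9$,*

$$
\max_Ef^2\le\frac{CD^{2/\gamma}}{K}\sum_{i\ge2}f(\lambda_i)^2.\tag{10}
$$

*Proof:* The extremal property of Chebyshev polynomials [14] gives $|f(1)|\le\cosh(gD)\max_E|f|$, which implies (9). Markov's inequality [14] gives $\max_E|f'|\le2D^2\max_E|f|/|E|$. Hence $|f|\ge\frac12\max_E|f|$ on a subinterval of $E$ of length $|E|/(4D^2)$. Applying Assumption 2-*ii)* to this subinterval proves (10). $\blacksquare$

Combining (5) and (10), we find a constant $C_0$ such that, for large $K$,

$$
\max_E\tilde w_{t,s}^2\le L^{C_0}/K\qquad\text{whenever }T_t\le L^3\text{ and }t-s+1\le L^9.\tag{11}
$$

The next lemma limits the degree of a determinant by the number of messages, whatever the size of the determinant.

**Lemma 3 (Degree of minors).** *Consider a strategy with $m$ messages and a set $\mathcal I$ of $N$ consecutive times. Let $W_{\mathcal I}(\lambda)=[w_{t,s}(\lambda)]_{t,s\in\mathcal I}$. For all constant matrices $U,V$ such that $UW_{\mathcal I}V$ is square, $\det(UW_{\mathcal I}(\lambda)V)$ is a polynomial of degree at most $mN$.*

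*Proof:* Run one copy of (3) on $\mathcal I$ from the zero state, and stack the variables over time. We have

$$
\psi=M_1x+M_2y,\qquad \beta=M_3x+M_4y,
$$

where $\psi,y\in\mathbb R^{mN}$ and $M_2$ is strictly lower triangular. Setting $y=\lambda\psi$ gives $W_{\mathcal I}=M_3+\lambda M_4(I-\lambda M_2)^{-1}M_1$. Since $\det(I-\lambda M_2)=1$, the Schur complement formula yields

$$
\det(UW_{\mathcal I}V)=\det\begin{bmatrix}I-\lambda M_2&-\lambda M_1V\\ UM_4&UM_3V\end{bmatrix}.
$$

Only the first $mN$ rows depend on $\lambda$, and they are affine in it. $\blacksquare$

We will also use the elementary fact that, for any $x_0<\pi/2$,

$$
\lim_{a\to1}\ \sup_{0<x\le x_0}\Big|\frac{\cot(ax)}{\cot x}-1\Big|=0.\tag{12}
$$

In the achievability proofs we may assume that $\lambda_2,\dots,\lambda_K\in E$. Indeed, this holds for large $K$ after an arbitrarily small enlargement of $E$. The enlargement changes $g$, and hence (6) and (8), by a factor arbitrarily close to one.

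Throughout, $z$ denotes a unit delay, and $\langle\cdot\rangle$ denotes the uniform average over $\omega\in[-\pi,\pi]$.

## Appendix B: Proof of Theorem 1

For a time-invariant strategy, write $w_{t,s}=w_{t-s}$ and $W(z,\lambda)=\sum_{\tau\ge0}w_\tau(\lambda)z^\tau$.

### A. Achievability

Let $\rho=\max_{\lambda\in E}|\lambda|$, and set

$$
1-r=(1-\rho)2^{-q-1},\qquad \mu=K^{-1/(2q-1)},\qquad \nu=1-\mu .
$$

For large $K$ we have $r\le\nu$. Define

$$
Q(z)=(1-z)(1-\nu z)^{q-1}=\sum_jQ_jz^j,\qquad R(z)=(1-rz)^{q-1}=\sum_jR_jz^j .
$$

Omitting the agent index, take $\psi_t=v^{(1)}_{t-1}$ and $\beta_t=v^{(1)}_t$. With $v^{(q+1)}\equiv0$, update the registers $j=1,\dots,q$ by

$$
v_t^{(j)}=v_{t-1}^{(j+1)}-Q_j\psi_t+R_{j-1}(y_t-\psi_t)+\mathbb I[j=1]\,\mu^{q-1}x_t .
$$

Eliminating the registers gives

$$
W(z,\lambda)=\frac{\mu^{q-1}}{Q(z)+(1-\lambda)zR(z)} .
$$

Let $|z|\le1$ and $\zeta=(\nu-r)z/(1-rz)$. Then $|\zeta|\le1$, $|1-z||\zeta|\le2(1-r)$, and $Q/R=(1-z)(1-\zeta)^{q-1}$. Therefore

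$$
\Big|\frac{Q+(1-\lambda)zR}{R}-(1-\lambda z)\Big|=|1-z|\,\big|(1-\zeta)^{q-1}-1\big|\le2^q(1-r)=\frac{1-\rho}2 .
$$

For $\lambda\in E$, the denominator of $W$ thus has modulus at least $(1-r)^{q-1}(1-\rho)/2$ on the closed disk. It follows that $\|W(\cdot,\lambda)\|^2=O(\mu^{2q-2})$.

For $\lambda=1$, we have $W=(1-z)^{-1}\big(\mu/(1-\nu z)\big)^{q-1}$. Hence $\tau\mapsto w_\tau(1)$ is the distribution function of a sum of $q-1$ geometric variables, each of mean $\nu/\mu$. Consequently,

$$
\sum_\tau(1-w_\tau(1))^2\le\sum_\tau(1-w_\tau(1))\le(q-1)/\mu .
$$

By (4), $T_t=O(\mu^{-1}+K\mu^{2q-2})=O(K^{1/(2q-1)})$ for all $t$.

### B. Converse

Let $T>T^{\rm av}$ be finite. Then $T_t\le T$ for infinitely many $t>4T+q$. For each such $t$, inequality (5) gives

$$
|\alpha_tw_\tau(1)|\le1+\sqrt T\ \text{ for all }\tau<t,\qquad \alpha_tw_\tau(1)\ge\tfrac12\ \text{ for some }\tau\le4T.\tag{13}
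$$

The second statement bounds $|\alpha_t|$ away from zero, independently of $t$. The first then shows that the whole sequence $w_\tau(1)$ is bounded.

The function $W(z,1)$ has the form $u^\top(I-zM)^{-1}b$, with $M$ of size $q\times q$. By boundedness, it has no pole in the open unit disk. Fixing one $t$ as above, we can therefore write

$$
\alpha_tW(z,1)=\frac{p(z)}{\prod_{j=1}^q(1-\zeta_jz)},\qquad \deg p<q,\quad|\zeta_j|\le1 .
$$

Let $\eta=\max_{\tau<q}|\alpha_tw_\tau(1)|$. The coefficients of $p$ have modulus at most $2^q\eta$. The $\tau$th coefficient of the reciprocal of the denominator has modulus at most $\binom{\tau+q-1}{q-1}\le(\tau+1)^{q-1}$. Hence

$$
|\alpha_tw_\tau(1)|\le q2^q(\tau+1)^{q-1}\eta .
$$

For $\tau<q$, the polynomial $w_\tau$ has degree at most $q$, so (5), (9), and (10) give $\eta^2=O(T/K)$. Substituting into the second statement of (13), we obtain $K=O\big(T(4T+1)^{2q-2}\big)$. This proves the lower bound for $T^{\rm av}$, and hence for $T^{\rm pk}\ge T^{\rm av}$.

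## Appendix C: Proof of Theorem 2

Set $\Gamma=Pg$. The argument of the cotangent in (6) equals $\pi m\Gamma/L$, and it stays bounded away from $\pi/2$.

### A. Achievability

Fix $\epsilon\in(0,1)$. Constants in this subsection may depend on $\epsilon$.

*1) A low-pass filter.* Let

$$
\delta=K^{-1/(2m)},\qquad \ell=\lceil L^2\rceil,\qquad \omega_0=(1-\epsilon)\frac{2\pi m\Gamma}{L},\qquad \vartheta=\frac{\tan(\omega_0/2)}{1+\epsilon}.
$$

The Butterworth polynomial $\mathcal B(u)=\prod_{j=1}^\ell\big(1+ue^{\mathrm i\pi(2j-1-\ell)/(2\ell)}\big)$ has real coefficients, and its zeros lie in the open left half-plane. It satisfies $|\mathcal B(\mathrm iy)|^2=1+y^{2\ell}$ for real $y$, and $\mathcal B'(0)=1/\sin(\pi/(2\ell))$. Define

$$
H(z)=\frac{\mathcal B(\delta^{1/\ell}u)}{\mathcal B(u)},\qquad u=\frac{1-z}{\vartheta(1+z)} .
$$

This rational function has no zeros or poles in the closed unit disk, and $H(1)=1$. For $z=e^{\mathrm i\omega}$,

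$$
|H|^2=\frac{1+\delta^2|u|^{2\ell}}{1+|u|^{2\ell}},\qquad |u|=\frac{|\tan(\omega/2)|}{\vartheta}.
$$

Hence $\delta\le|H|\le1$ on the closed disk. For $|\omega|\ge\omega_0$ we have $|H|^2/\delta^2\le1+\delta^{-2}(1+\epsilon)^{-2\ell}=1+o(1)$. The mean value property therefore gives

$$
\log\frac{H(0)}\delta=\Big\langle\log\frac{|H|}\delta\Big\rangle\le\frac{\omega_0}{\pi}\,\frac L{2m}+o(1)=(1-\epsilon)\Gamma+o(1).\tag{14}
$$

By differentiation,

$$
mH'(1)=\frac{m(1-\delta^{1/\ell})}{2\vartheta\sin(\pi/(2\ell))}=(1+\epsilon+o(1))\frac L{2\pi}\cot\frac{\omega_0}2.\tag{15}
$$

*2) A feedback filter.* Fix $r\in(0,1)$ with $2/(1+r)\le e^{\epsilon g/4}$, and put

$$
S(z)=e^{-\Gamma}\,\frac{H(0)}{H(z)}\,\frac{1-z}{1-rz},\qquad G(z)=\frac{\cosh\Gamma}{\sinh^2\Gamma}\Big(\frac{S+S^{-1}}2-\cosh\Gamma\Big).
$$

Since $S(0)=e^{-\Gamma}$, we have $G(0)=0$. On the closed disk, $|1-z|/|1-rz|\le2/(1+r)$. Together with (14), this gives, for large $K$,

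$$
|S|\le e^{-\epsilon g/2},\qquad |SH|\le\delta\,\frac{|1-z|}{|1-rz|}.\tag{16}
$$

For each real $\eta$ with $|\eta|\le1/\cosh\Gamma$, there is a real $\varphi$ such that

$$
\frac1{1-\eta}=\frac{\cosh\Gamma}{\sinh^2\Gamma}\,(\cosh\Gamma-\cos\varphi).
$$

Substitution yields

$$
\Phi_\eta\triangleq\frac1{1+(1-\eta)G}=\frac{2S(\cosh\Gamma-\cos\varphi)}{(1-Se^{\mathrm i\varphi})(1-Se^{-\mathrm i\varphi})},\qquad|\eta\,\Phi_\eta|\le\frac{4|S|}{(1-|S|)^2}.\tag{17}
$$

*3) The strategy.* Divide time into blocks of $P$ rounds, and let $z$ now denote a delay of one block. Let $X_i$ be the vector of the agents' local sums of log likelihood ratios over block $i$. Starting from $\chi^{(0)}=X/(1-z)$, run the stages $j=1,\dots,m$ given by

$$
\psi^{(j)}=H\chi^{(j-1)}+G\,\big(y^{(j)}-\psi^{(j)}\big),\qquad y^{(j)}=f_P(A)\psi^{(j)},\qquad \chi^{(j)}=zy^{(j)} .
$$

Because $G(0)=0$, the value $\psi^{(j)}_i$ depends only on $X_1,\dots,X_i$ and on values of $\psi$ and $y$ with index less than $i$. It is thus available at the end of block $i$. The network computes $y_i^{(j)}$ during block $i+1$, using one message per round for each $j$. The decision statistic is $\chi_i^{(m)}$ for $iP\le t<(i+1)P$. This strategy has period $P$, $m$ messages, and $O(m\ell)$ registers.

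With $\eta=f_P(\lambda)$, the transfer function from $X$ to $\chi^{(m)}$ is

$$
W(z,\lambda)=\frac{(z\,\eta\,\Phi_\eta H)^m}{1-z}.
$$

For $\lambda\in E$, relations (2), (16), and (17) give $|W|=O(\delta^m)=O(K^{-1/2})$ on the disk.

For $\lambda=1$ we have $W=J/(1-z)$, where $J=(zH)^m=\sum_\tau J_\tau z^\tau$ satisfies $|J|\le1$ and $J(1)=1$. On the unit circle, $|1-J|^2\le2\operatorname{Re}(1-J)=\sum_\tau J_\tau|1-z^\tau|^2$. Therefore

$$
\Big\|\frac{1-J}{1-z}\Big\|^2\le\sum_\tau J_\tau\Big\|\frac{1-z^\tau}{1-z}\Big\|^2=\sum_\tau\tau J_\tau=m+mH'(1).
$$

Each block weight is applied to $P$ observations per agent, and fewer than $P$ rounds belong to an unfinished block. Inequality (4) thus gives $T_t\le P\,(mH'(1)+O(1))$ for all $t$. By (15), $mH'(1)\to\infty$. Letting $\epsilon\to0$ and using (12) proves the upper bound.

### B. Converse

Let $N=\lceil L^7\rceil$. We show that (6) is a lower bound on $T_t$ for every $t\ge NP$, with $o(1)$ uniform over $t$ and over the strategies. Since (6) is $O(L^2)$, we may assume $T_t\le L^3$. Put $T=T_t/P$.

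*1) A determinant bound.* For $0\le\tau<N$, define the block averages

$$
\bar w_\tau(\lambda)=\frac1P\sum_{s=t-(\tau+1)P+1}^{t-\tau P}\tilde w_{t,s}(\lambda).
$$

Let $\mathcal W(\lambda)=[\bar w_{i-j}(\lambda)]$ be the corresponding $N\times N$ lower triangular Toeplitz matrix, and let $\mathcal I=\{t-NP+1,\dots,t\}$. By periodicity, $\mathcal W$ is obtained from $\alpha_tW_{\mathcal I}$ by keeping every $P$th row and averaging the columns in blocks of $P$. By Lemma 3, all minors of $\mathcal W$ have degree at most $mPN$.

Set $\kappa=K/(N^2L^{C_0})$, so that $\log\kappa=(1-o(1))L$. By the Cauchy–Binet formula, $\det(I+\kappa\mathcal W^\top\mathcal W)$ is a weighted sum of squared minors, and so has degree at most $2mPN$. On $E$ it is at most $\exp(\kappa\operatorname{tr}\mathcal W^\top\mathcal W)\le e$, by (11). Inequality (9) gives

$$
\det\big(I+\kappa\,\mathcal W(1)^\top\mathcal W(1)\big)\le e^{2m\Gamma N+1}.\tag{18}
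$$

*2) A bound on the frequency response.* Define

$$
h(z)=\sum_{\tau<N}\bar w_\tau(1)z^\tau+\sum_{\tau\ge N}z^\tau,\qquad \zeta(z)=\frac1{1-z}-h(z).
$$

By (5) and the Cauchy–Schwarz inequality, the polynomial $\zeta$ satisfies $\|\zeta\|^2\le T$.

Let $[\,\cdot\,]_j$ denote truncation to degrees less than $j$. The matrix in (18) is the Gram matrix of $1,z,\dots,z^{N-1}$ for the quadratic form $\|p\|^2+\kappa\|[ph]_N\|^2$. Orthogonalizing from the highest power downward shows that its determinant is $d_1\cdots d_N$, where

$$
d_j=\min\big\{\|p\|^2+\kappa\|[ph]_j\|^2:\ p(0)=1,\ \deg p<j\big\}.
$$

We have $d_j\ge1$, and truncating $p$ shows that $d_j\le d_{j+1}$. With $N_0=\lceil L^6\rceil$, inequality (18) yields

$$
\log d_{N_0}\le\frac{2m\Gamma N+1}{N-N_0}=(1+o(1))\,2m\Gamma .
$$

In particular, $d_{N_0}\le K$ for large $K$.

Let $p$ attain $d_{N_0}$, and set $r=1-L^{-4}$. In the rest of the proof, functions inside averages are evaluated at $z=re^{\mathrm i\omega}$. The coefficients of $ph$ are bounded by $\sqrt{N_0K}\,(1+\sqrt T)$. Those of degree at least $N_0$ therefore contribute at most $K^2L^{O(1)}e^{-2L^2}=o(1)$ to $\kappa\langle|ph|^2\rangle$. Hence

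$$
\big\langle|p|^2(1+\kappa|h|^2)\big\rangle\le d_{N_0}+o(1).
$$

Using the concavity of the logarithm and $\langle\log|p|\rangle\ge\log|p(0)|=0$, we obtain

$$
\big\langle\log(1+\kappa|h|^2)\big\rangle\le(1+o(1))\,2m\Gamma.\tag{19}
$$

*3) Attenuation causes delay.* Let $J=(1-z)h=1-(1-z)\zeta$. Write $\mathbb E$ for the average over $\omega$ with the Poisson weight $(1-r^2)/|1-z|^2$. Then $\mathbb EJ=J(r^2)\triangleq J_0$, and

$$
\mathbb E|J-1|^2=(1-r^2)\langle|\zeta|^2\rangle\le(1-r^2)T=o(1).
$$

Thus $J_0=1+o(1)$. The second moment $M=\mathbb E|J|^2$ satisfies $J_0^2\le M\le J_0^2+(1-r^2)T$.

Put $Y=\log(M/|J|^2)$, so that $\mathbb Ee^{-Y}=1$. Subharmonicity of $\log|J|$ gives

$$
\mathbb EY\le\log(M/J_0^2)\le(1-r^2)T/J_0^2 .
$$

Since $(Y-1)^+\le e^{-Y}-1+Y$, we conclude that

$$
\Big\langle\frac{(Y-1)^+}{|1-z|^2}\Big\rangle\le(1+o(1))\,T.\tag{20}
$$

*4) Combining the bounds.* Let $L'=\log(\kappa M/4)-1=(1-o(1))L$ and $V=\big(L'-(Y-1)^+\big)^+$. Then $0\le V\le L'$ and $(Y-1)^+\ge L'-V$. Since $|h|^2\ge Me^{-Y}/4$, we also have $V\le\log(1+\kappa|h|^2)$. By (19),

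$$
\int_{-\pi}^{\pi}V\,d\omega\le2\omega_1L',\qquad\text{with }\ \omega_1=(1+o(1))\frac{2\pi m\Gamma}L .
$$

The weight $|1-z|^{-2}$ decreases with $|\omega|$. Under these constraints, the weighted integral of $V$ is therefore largest when $V=L'$ on $[-\omega_1,\omega_1]$ and $V=0$ elsewhere. Moreover, $|1-z|^2=(1-r)^2+4r\sin^2(\omega/2)$ and $1-r=o(\omega_1)$. Inequality (20) now gives

$$
T\ge(1-o(1))\frac{L}{\pi}\int_{\omega_1}^\pi\frac{d\omega}{4\sin^2(\omega/2)}=(1-o(1))\frac L{2\pi}\cot\frac{\omega_1}2 .
$$

Multiplying by $P$ and applying (12) proves (6). Formula (7) follows from $\cot x\sim1/x$ as $x\to0$.

## Appendix D: Proof of Theorem 3

Fix $\epsilon\in(0,1/2)$. In both parts, the claim follows by letting $K\to\infty$ and then $\epsilon\to0$.

### A. Achievability

Let $P=\lceil(1+\epsilon)n/m\rceil$ and $D=mP$. Let $X_i$ be the vector of local sums over the $i$th block of $P$ rounds. During rounds $iP+1,\dots,(i+m)P$, the network computes

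$$
Z_i=f_D(A)\,(X_i+Z_{i-m}),
$$

where $Z_i=0$ for $i\le0$. At most $m$ of these computations are active at any time. For $iP\le t<(i+1)P$, the decision statistic is $Z_{i-m}+\dots+Z_{i-2m+1}$. The strategy uses $O(m)$ registers. It has period $P$ if the registers of the $m$ computations are rotated after each block.

The latest $D+(t\bmod P)$ times $s$ have weight zero. Every other weight equals $f_D^{\,j}$ for some $j\ge1$, and each $j$ occurs for at most $D$ values of $s$. By (2) and (4),

$$
T_t\le D+(t\bmod P)+\frac{KD}{\sinh^2(Dg)}=D+(t\bmod P)+o(1).
$$

Thus $T^{\rm pk}\le D+P$ and $T^{\rm av}\le D+P/2$ for large $K$.

### B. Converse

Put $n_-=\lfloor(1-\epsilon)n\rfloor$ and $\ell=\lfloor(1-\epsilon)n/m\rfloor$. Call a time $t>9n$ *good* if $T_t\le2n$. If only finitely many times are good, both delays are at least $2n$ and there is nothing to prove. We therefore assume that infinitely many times are good.

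*1) Latency.* Let $t$ be good. By (5), $|\tilde w_{t,s}(1)|\le1+\sqrt{2n}$ for all $s$. If $t-s<n_-$, then $\tilde w_{t,s}$ has degree at most $n_-$. In that case (9) and (11) give, for large $K$,

$$
|\tilde w_{t,s}(1)|\le e^{gn_-}\big(L^{C_0}/K\big)^{1/2}\le K^{-\epsilon/3}.\tag{21}
$$

Let $\phi(t)$ be the largest $s$ with $\tilde w_{t,s}(1)\ge\epsilon$. It exists, since otherwise (5) would give $T_t>t/4>2n$. From (5) and (21),

$$
T_t\ge(1-\epsilon)^2\,(t-\phi(t)),\qquad n_-\le t-\phi(t)\le8n.\tag{22}
$$

*2) Update times.* Let $t_1$ be the first good time. Let $t_{i+1}$ be the first good time $t>t_i$ with $\phi(t)>t_i-n_-$. By (22), this sequence is infinite and $\phi(t_i)$ is strictly increasing.

Suppose $t_i\le t<t_{i+1}$. Either $t$ is not good, so that $T_t>2n$, or $\phi(t)\le t_i-n_-$. In both cases,

$$
T_t\ge(1-\epsilon)^2\big(n_-+\min\{t-t_i,\ \ell-1\}\big).\tag{23}
$$

*3) Throughput.* Let $R=\lceil9m/\epsilon\rceil$. We claim that, for large $K$ and all $i$,

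$$
t_{i+R}-t_i\ge R\ell.\tag{24}
$$

We may assume $t_{i+R}-t_i\le Rn$. The window from $\phi(t_i)$ to $t_{i+R}$ then has length $N\le t_{i+R}-t_i+9n=O(L)$. Consider

$$
\mathcal D(\lambda)=\det\big[\tilde w_{t_a,\phi(t_b)}(\lambda)\big]_{a,b=i}^{i+R}.
$$

At $\lambda=1$, the diagonal entries are at least $\epsilon$. For $b>a$ we have $\phi(t_b)>t_a-n_-$, so the entries above the diagonal obey (21). Every permutation other than the identity uses such an entry. Hence, for large $K$,

$$
|\mathcal D(1)|\ge\epsilon^{R+1}-(R+1)!\,K^{-\epsilon/3}\big(1+\sqrt{2n}\big)^R\ge\tfrac12\epsilon^{R+1}.
$$

On the other hand, Lemma 3 gives $\deg\mathcal D\le mN$. By (9) and (11),

$$
|\mathcal D(1)|\le e^{gmN}(R+1)!\,\big(L^{C_0}/K\big)^{(R+1)/2}.
$$

Comparing the two bounds gives $N\ge(R+1)n/m-O(\log L)\ge Rn/m$. Therefore $t_{i+R}-t_i\ge(R/m-9)n\ge R\ell$, which is (24).

*4) The two delays.* By (24), infinitely many gaps $t_{i+1}-t_i$ are at least $\ell$. Inequality (23) then gives

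$$
T^{\rm pk}\ge(1-\epsilon)^2(n_-+\ell-1).
$$

Also by (24), the update times have upper density at most $1/\ell$. Over each interval $[t_i,t_{i+1})$, the minimum in (23) falls short of $\ell-1$ by at most $\ell(\ell-1)/2$ in total. Hence

$$
T^{\rm av}\ge(1-\epsilon)^2\Big(n_-+\frac{\ell-1}2\Big),
$$

and the proof is complete.
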